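\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Analysis of the Single-Item NFT Auction\\ with Deposits and Fees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller who auctions a Non-Fungible Token (NFT) on a blockchain can bid under false names. Milionis, Hirsch, Arditi and Garimidi counter this with deposits and fees. Their main theorem gives an \emph{equilibrium-truthful} and \emph{asymptotically second-price} protocol for i.i.d.\ valuations whose hazard rate is bounded away from zero. We give a short, elementary proof, using their protocol with a different deposit and fee. One inequality, involving only the largest fake bid, covers multiple fake bids, selective opening and repeated auctions together. The protocol needs only a lower bound on the number of bidders. We assume that the support of the distribution is bounded or contains a half-line, as every interval support does. This condition is absent from the original statement, but the original proof uses a stronger one. For other supports, we show that some protocol exists if the exact number of bidders is known, and that their protocol can fail if it is not. We also give a short proof of their impossibility theorem.
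\end{abstract}

\section{Introduction}

Non-fungible tokens are often sold by smart contracts that accept bids from any address. The contract applies its rules faithfully, but it cannot tell which addresses belong to the seller. In a second-price auction the seller may therefore submit \emph{fake bids}, either to raise the price or to buy the NFT back and auction it again with knowledge of the real bids.

Milionis, Hirsch, Arditi and Garimidi \cite{MHAG} proposed a framework for this setting. Their main result \cite[Theorem 3.1]{MHAG} says that fake bids can be deterred at the cost of a vanishing fraction of the revenue. We revisit it with two questions in mind:
\begin{enumerate}
\item Can a single argument deal with all of the seller's attacks?
\item What does that argument require of the fee?
\end{enumerate}
We work in their model. Bidder $i$ has a private valuation $v_i\ge0$ and submits a bid $b_i\ge 0$.

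\begin{definition}[Single-item NFT auction mechanism \cite{MHAG}]\label{def:mech}
A mechanism assigns to each bid vector $\bm b$ a winner, payments $p_i(\bm b)$ and removed amounts $r_i(\bm b)$, with $0\le r_i(\bm b)\le p_i(\bm b)\le b_i$. The seller's utility is $R(\bm b)=\sum_i (p_i(\bm b)-r_i(\bm b))$. Bidder $i$ has utility $v_i-p_i(\bm b)$ on winning and $-p_i(\bm b)$ otherwise.
\end{definition}

Section~\ref{sec:imp} recalls why full resistance to collusion leaves the seller with nothing. Section~\ref{sec:protocol} states the main theorem, for i.i.d.\ valuations with a density, a hazard rate bounded away from zero, and a support that is bounded or contains a half-line. Section~\ref{sec:analysis} contains the whole proof, which uses no outside results. Writing $B_1\ge B_2$ for the two highest real bids and $s$ for the largest fake bid, the ideas are these:
\begin{enumerate}
\item Make the fee at least as large as the deposit $L$ whenever the price exceeds $L$. Then the seller loses $L$ whenever $L<B_1<s$, regardless of what they do next.
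\item Fake bids can raise the price only through the part of $[B_2,B_1]$ that lies below $s$. The hazard rate bounds the expected gain from this by the expected loss.
\end{enumerate}

\subsection{The Existing Proof}

The proof in \cite{MHAG}, which is the only earlier one we know of, treats two attacks separately. For selective opening, it reduces many fake bids to one by a minimal counterexample, computes a conditional expectation of $B_2$, and estimates the resulting integral asymptotically, exchanging a limit with a supremum. For repeated auctions, it tunes a proportional fee against a seller who always buys the NFT back. Lemma~\ref{lem:main} replaces all of these steps. It also covers a seller who buys back only when the real bids turn out low, whom a proportional fee need not deter (Remark~\ref{rem:linear}). The computation in the lemma is a truncated and weighted form of the bound on $\E[B_1-B_2]$ in \cite[Appendix D]{MHAG}.

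\subsection{Related Academic Work}

Akbarpour and Li \cite{AL} introduced credible auctions, in which the auctioneer gains nothing from undetectable deviations. Ferreira and Weinberg \cite{FW} obtained such auctions from commitments and fines for unopened bids, and Chitra, Ferreira and Kulkarni \cite{CFK} extended their results using a public broadcast channel. The idea of organizing the analysis around the largest fake bid comes from these two papers. Their arguments use virtual values, an optimal reserve price and regularity of the distribution, and they concern a single run. Here there is no reserve price or regularity assumption, and the auction may be repeated.

Fees as a deterrent to fake bids were studied by Wang, Hidv\'egi and Whinston \cite{WHW} and by Gerding et al.\ \cite{GRDJ}, whose commissions depend on the gap between the final price and a declared reserve. Komo, Kominers and Roughgarden \cite{KKR} and Zeng \cite{Zeng} characterize auction formats that resist fake bids. Zeng also notes that fake bids can be detected when the number of real bidders is known, which we use in Proposition~\ref{prop:gaps}.

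The impossibility theorem is a relative of the zero-revenue theorem of Chung and Shi \cite{CS} for transaction fee mechanisms, which also allows randomization. Our proof borrows from \cite{MHAG} the coalition of the seller with a bidder whose valuation is just below the price. It first reduces to a single nonzero bid, much as Gafni and Yaish \cite{GY} do for transaction fees. After this reduction, neither Myerson's lemma nor a limiting argument is needed.

\section{Properties and the Impossibility Theorem}\label{sec:imp}

\begin{definition}[\cite{MHAG}]
A mechanism is \emph{bidder incentive-compatible} (bidder IC) if $b_i=v_i$ maximizes the utility of bidder $i$, whatever the others bid. It is \emph{resistant to off-chain agreements} (OCA-proof) if, for every set $S$ of bidders, all valuations in $S$ and all bids outside $S$, no list of bids gives $S$ and the seller a larger total utility than the truthful bids of $S$.
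\end{definition}

\begin{theorem}[{\cite[Theorem 2.1]{MHAG}}]\label{thm:imp}
If a mechanism as in Definition~\ref{def:mech} is bidder IC and OCA-proof, then $R(\bm b)=0$ for every $\bm b$.
\end{theorem}

The proof is in Appendix~\ref{app:imp}. The theorem motivates the weaker properties below, but is not used in what follows.

\section{Relaxed Properties and the Protocol}\label{sec:protocol}

There are $m$ real bidders, whose valuations are drawn independently from a distribution $D$ on $[0,\infty)$ with density $f$ and distribution function $F$. The protocol may depend on $D$ and on a known lower bound $n$, where $2\le n\le m$.

\begin{definition}[\cite{MHAG}]\label{def:et}
An auction is \emph{equilibrium-truthful} if:
\begin{enumerate}
\item against truthful bidders, posting no fake bids maximizes the seller's expected utility; and
\item in the absence of fake bids, truthful bidding is optimal for each bidder, whatever the other bids are.
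\end{enumerate}
\end{definition}

\begin{definition}[\cite{MHAG}]\label{def:asp}
An auction is \emph{asymptotically second-price} if, with truthful bidders and no fake bids, the seller's expected utility is $(1-o(1))\,\E[B_2]$ as $n\to\infty$.
\end{definition}

\begin{theorem}[{cf.\ \cite[Theorem 3.1]{MHAG}}]\label{thm:main}
Suppose that the support of $f$ is an interval or, more generally, is bounded or contains a half-line, and that
\begin{equation}\label{eq:hazard}
A:=\sup_{t\in\operatorname{support}(f)}\frac{1-F(t)}{f(t)}<\infty .
\end{equation}
Then the protocol below, with a deposit and a fee that depend only on $D$ and $n$, is equilibrium-truthful for every $m\ge n$, even if the seller can repeat the auction. It is also asymptotically second-price, uniformly in $m\ge n$.
\end{theorem}

The protocol is that of \cite{MHAG}. Its parameters are a deposit $L>0$ and a fee function $g$ with $0\le g(t)\le t$. It is convenient to work with the seller's \emph{payout} $h(t)=t-g(t)$.
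\begin{enumerate}
\item The seller places the NFT in a contract. Each bidder commits to a bid and deposits $L$.
\item Once commitments have closed, the bids are opened. Deposits of unopened bids are removed.
\item The highest opened bid wins. The price is the second-highest opened bid, or $0$ if there is none. The winner's deposit counts toward the price and any excess is refunded, as are the deposits of the other opened bids.
\item The winner receives the NFT on paying the rest of the price, and otherwise forfeits the deposit. If $z$ is the total collected from the winner, the seller receives $h(z)$.
\end{enumerate}

As in \cite{MHAG}, gas fees are ignored and commitments are ideal: they are binding, and fake bids committed before any opening are independent of the valuations. The seller may know $m$, post any finite number of fake bids, and decide which to open after seeing all real bids. If no real bidder receives the NFT, the seller may run the same protocol again with the same truthful bidders, any finite number of times. The seller's utility is their net income over all runs.

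The statement in \cite{MHAG} places no condition on the support, but its proof does. Theorem 4.4 there assumes that the support is $[a,\infty)$, and Appendix D there integrates $1-F\le Af$ over the whole range where $0<F<1$. Theorem~\ref{thm:main} thus covers every distribution to which that proof applies. What remains are unbounded supports with gaps arbitrarily far out, for which \eqref{eq:hazard} does not control the tail. For these we have the following (see the proof in Appendix~\ref{app:gaps}).

\begin{proposition}\label{prop:gaps}
\leavevmode
\begin{enumerate}
\item If $m=n$ is known exactly, as in the calculations of \cite{MHAG}, then an equilibrium-truthful and asymptotically second-price protocol exists for every $D$.
\item There is a $D$ satisfying \eqref{eq:hazard} for which no choice of $n$, $L$ and $g$ makes the protocol above equilibrium-truthful with expected revenue at least $\frac12\E[B_2]$ for all $m\ge n$.
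\end{enumerate}
\end{proposition}

We do not decide whether a different protocol can handle such supports when $m$ is unknown.

\section{Protocol Analysis}\label{sec:analysis}

We first give a condition on the payout that deters fake bids, and then choose a payout that meets it. We write $t^+=\max\{t,0\}$.

\subsection{Fake Bids and Repeated Auctions}

\begin{lemma}\label{lem:main}
Let $h$ be nondecreasing and absolutely continuous, with
\begin{equation}\label{eq:cond}
0\le h(t)\le (t-L)^+\ \text{ for all } t,
\qquad
(1-F(t))\,h'(t)\le L f(t)\ \text{ for almost all } t .
\end{equation}
Then, against any number $m\ge2$ of truthful bidders, no strategy gives the seller more expected utility than posting no fake bids.
\end{lemma}

\begin{proof}
Without fake bids in the first run, the NFT is sold at once and the seller gets $h(B_2)$. Consider any other strategy, with utility $U$, and let $s$ be its largest fake bid in the first run. By independence we may condition on $s$, and then $B_1\ne s$ almost surely.

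If $s<B_1$, a real bidder wins the first run at a price of at most $\max\{B_2,s\}$. Hence $U\le h(\max\{B_2,s\})$.

If $s>B_1$, the sale to a real bidder, in whichever run it occurs, brings at most $h(B_1)$, and nothing else brings the seller a profit. If moreover $B_1>L$, the seller loses at least $L$ in the first run. Indeed, leaving $s$ unopened forfeits its deposit. Opening it makes a fake bid win at a price of at least $B_1>L$. In that case, whether or not the payment is completed, the seller puts in some $z\ge L$ and gets back $h(z)\le z-L$.

In both cases,
\[
U-h(B_2)\;\le\;\int_0^s h'(t)\,\one\{B_2<t<B_1\}\,dt\;-\;L\cdot\one\{L<B_1<s\}.
\]
Now $\Pr(B_2<t<B_1)=mF(t)^{m-1}(1-F(t))$, the density of $B_1$ is $mF^{m-1}f$, and $h$ vanishes on $[0,L]$. By \eqref{eq:cond}, the expectation of the integral is
\[
\int_0^s h'(t)\,mF(t)^{m-1}(1-F(t))\,dt
\;\le\; L\int_{\{L<t<s\}} mF(t)^{m-1}f(t)\,dt
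\;=\;L\Pr(L<B_1<s).
\]
Therefore $\E[U-h(B_2)]\le0$.
\end{proof}

\subsection{Final Proof of Theorem~\ref{thm:main}}

\begin{proof}
Suppose a bidder has valuation $v$ and the highest competing opened bid is $y$. However the bidder bids, opens or pays, their utility is at most $(v-y)^+$, and truthful play attains this. It remains to choose $L$ and $h$ as in Lemma~\ref{lem:main} so that $\E[h(B_2)]/\E[B_2]\to1$. This ratio is at most $1$. If $B_2<t$, then some $n-1$ of the first $n$ valuations are below $t$, so for all $m\ge n$,
\begin{equation}\label{eq:tail}
\Pr(B_2<t)\le nF(t)^{n-1}.
\end{equation}

\emph{The support contains a half-line $[a,\infty)$.} Use a flat fee:\footnote{The size of the deposit is not part of \cite[Theorem 3.1]{MHAG}. We do not claim the order $1/n$ stated in their auxiliary Theorem 4.4; a factor of $n$ is dropped between their Corollaries 4.2 and 4.3.}
\[
L=\max\{A,a\},\qquad h(t)=(t-L)^+ .
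\]
Then \eqref{eq:cond} follows from \eqref{eq:hazard}, and $\E[h(B_2)]\ge\E[B_2]-L$. Since $F(t)<1$ for every $t$, \eqref{eq:tail} gives $\E[B_2]\to\infty$, so the ratio tends to $1$.

\emph{The support is bounded, with supremum $\omega$.} Choose $c<d$ with $1-F(c)=n^{-1/3}$ and $1-F(d)=n^{-2/3}$, and set
\[
L=\frac{3\omega}{\ln n},\qquad K=(c-L)^+,\qquad
h(t)=
\begin{cases}
0, & t\le c,\\[2pt]
\dfrac{3K}{\ln n}\,\ln\dfrac{1-F(c)}{1-F(t)}, & c\le t\le d,\\[8pt]
K, & t\ge d.
\end{cases}
\]
This function is nondecreasing and absolutely continuous. It satisfies \eqref{eq:cond}, because $K\le(t-L)^+$ for $t\ge c$, and $(1-F)h'=(3K/\ln n)f\le Lf$ almost everywhere on $[c,d]$. As $n\to\infty$ we have $c\to\omega$ and $L\to0$, so \eqref{eq:tail} gives
\[
\E[h(B_2)]\;\ge\;K\Pr(B_2\ge d)\;\ge\;K\left(1-n\,(1-n^{-2/3})^{n-1}\right)\;\longrightarrow\;\omega .
\]
Since $\E[B_2]\le\omega$, the ratio again tends to $1$. Both limits are uniform in $m\ge n$.
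\end{proof}

\begin{remark}\label{rem:linear}
The proportional fee $g(t)=\alpha t$ of \cite{MHAG} would not suffice against all the strategies allowed here. Let $D$ be uniform on $[0,1]$ and let $\alpha<1$. The seller posts one fake bid $s=1-\alpha$ and always opens it. If it wins, the seller pays $B_1$ and repeats the auction with a fake bid just below $B_1$. Whatever the deposit, the expected gain over honest play comes arbitrarily close to
\[
\int_0^s\big((1-\alpha)(1-t)-\alpha t\big)\,mt^{m-1}\,dt=\int_0^s(s-t)\,mt^{m-1}\,dt>0 .
\]
\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:imp}}\label{app:imp}

A bid of $0$ costs nothing, so by bidder IC a truthful bidder never has negative utility. Every bid vector is a possible vector of valuations, so losers always pay $0$.

Suppose that $R(\bm b)>0$, and let $i$ be the winner at $\bm b$. Give all other bidders valuation $0$. Together with the seller, they obtain $\rho:=R(b_i,\bm 0)$ by bidding truthfully, and $R(\bm b)$ by bidding $\bm b_{-i}$. OCA-proofness gives $\rho\ge R(\bm b)>0$. Only $i$ can pay at $(b_i,\bm 0)$, so $i$ wins there, at some price $p\ge\rho$.

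Now give $i$ the valuation $v=p-\rho/2>0$, with the others still bidding $0$. The bid $v$ must lose: otherwise it would win at a price of at most $v<p$, and a bidder with valuation $b_i$ would prefer it to the truth. So under truthful bidding nobody pays, and $i$ and the seller have total utility $0$. The bid $b_i$ gives them $(v-p)+\rho=\rho/2>0$, contradicting OCA-proofness. \qed

\medskip
As observed in \cite{MHAG}, it follows that nobody pays anything at all. Any payment would be removed, and the coalition of all participants could avoid that loss by having the winner enter alone with a bid of $0$.

\section{Proof of Proposition~\ref{prop:gaps}}\label{app:gaps}

\emph{Part 1.} Run the protocol with any deposit, but give the seller the whole payment if exactly $n$ commitments were posted, and nothing otherwise. The bidders' incentives are unchanged. A run with fake bids pays the seller nothing, while a run without them pays $B_2$ and ends the game. Honest play is therefore optimal, and it earns exactly $B_2$.

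\medskip
\emph{Part 2.} Let $f=\frac34\cdot4^{-k}$ on $[8^k,8^k+1]$ for $k=0,1,2,\dots$, and let $f=0$ elsewhere. On the $k$-th interval $1-F\le4^{-k}$, so \eqref{eq:hazard} holds with $A=4/3$. Also $1-F(t)=\Theta(t^{-2/3})$ as $t\to\infty$. Since $\Pr(B_2>t)\le m^2(1-F(t))^2$, the expectation $\E[B_2]$ is finite for each $m$. It tends to infinity with $m$, because the support is unbounded.

Fix $n$, $L$ and $g$, and suppose that $\E[h(B_2)]\ge\frac12\E[B_2]$ for all $m\ge n$. Then $h(s)\ge s/4$ for arbitrarily large $s$. Otherwise $h(t)\le t/4+C$ for some constant $C$ and all $t$, contradicting $\E[B_2]\to\infty$.

With $m=n$ bidders, let the seller post one such $s$ as a fake bid and open it only if $s<B_1$. The expected utility is at least
\[
h(s)\Pr(B_2<s<B_1)-L\;\ge\;\frac s4\,nF(s)^{n-1}(1-F(s))-L ,
\]
which grows like $s^{1/3}$. For large $s$ this exceeds the finite revenue of honest play, so the protocol is not equilibrium-truthful. \qed

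\end{document}
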